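# Continuous exact ℓ₀ penalties for an arbitrary analysis operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CEL0 penalty of Soubies, Blanc-Féraud and Aubert makes $\ell_0$ regularized least squares continuous while keeping its global minimizers. They asked whether a penalty with the same properties exists for $\|Dx\|_0$, where $D$ is a linear operator. For every sensing matrix $A$ and every $D$, we construct a Lipschitz penalty, independent of the data and computable in polynomial time, that has the same global minimizers and creates no new local minimizer. It involves a parameter $\eta>0$, which can be arbitrarily small. The value $\eta=0$ is allowed under a nondegeneracy condition on $A$. It gives CEL0 when $D=I$, and it is exact for all data outside finitely many hyperplanes.

We then show that two other properties of CEL0 cannot be kept at a comparable cost. For injective $A$, we determine the concavity at which CEL0, applied to the entries of $Dx$, becomes exact. It grows linearly with the number of pixels for Potts denoising, and it can be exponential for well-conditioned $D$. Moreover, unless P = NP, no exact penalty computable in polynomial time is weakly convex with modulus $N^{1/2-\varepsilon}$ on all square grids of $N$ pixels, or $N^{1-\varepsilon}$ on all cubic grids. The last exponent is optimal.

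**Key words** inverse problems, $\ell_0$ regularization, analysis sparsity, Potts model, exact relaxation, local minimizers, circuits, randomized rounding

## 1 Introduction

Images are seldom sparse themselves. What is sparse is their gradient, their higher order differences or their coefficients in a frame. Given $A\in\mathbb R^{M\times N}$, data $d\in\mathbb R^M$, a nonzero operator $D\in\mathbb R^{P\times N}$ and $\lambda>0$, one is thus led to minimize

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|Dx\|_0 . \tag{1.1}$$

The minimum is attained, since (1.1) reduces to finitely many least squares problems. When $D$ takes the differences along the edges of a graph, (1.1) is the *Potts model*.

For $D=I$, Soubies, Blanc-Féraud and Aubert [19] replace the last term by

$$\Phi_{\rm CEL0}(x)=\sum_i\phi(\|a_i\|,\lambda;x_i),\qquad \phi(a,\lambda;t)=\lambda-\tfrac12\big(\sqrt{2\lambda}-a|t|\big)_+^2 , \tag{1.2}$$

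where the $a_i$ are the columns of $A$. This penalty is continuous and easy to evaluate. It keeps the global minimizers and, apart from flat segments, adds no local minimizer. It also gives the convex envelope on each coordinate axis, which is why it removes local minimizers. In [19, §6] they ask for a penalty with the same properties for a general $D$. When $D$ has dependent rows, as an image gradient does, no change of variables leads back to (1.2).

We use the following terms. A *penalty* is a function $\Phi\le\lambda\|D\cdot\|_0$ that may depend on $A,D,\lambda$ but not on $d$. We write $G_\Phi=\frac12\|A\cdot-d\|^2+\Phi$.

- $\Phi$ is *value-exact* if $\inf G_\Phi=\min G_{\ell_0}$ for every $d$.
- $\Phi$ is *exact at $d$* if the two functionals have the same global minimizers, and every local minimizer of $G_\Phi$ is a local minimizer of $G_{\ell_0}$ with the same value.
- A family of penalties is *tractable* if, for rational input, $\Phi(x)$ can be computed within $2^{-s}$ in time polynomial in $s$ and the input size.

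Earlier work approaches the question from three sides.

**Exact relaxations.** CEL0 was placed in a class of exact separable penalties in [20] and extended to other data terms in [10]. The resulting landscapes are studied in [5]. These works concern $D=I$. Carlsson [4] proved that the quadratic envelope of a general regularizer is exact when its parameter exceeds $\|A\|^2$. This covers (1.1), but the envelope is defined through the $\ell_0$ denoising problem for $D$, and it is not tractable in general (see Theorem 6.1). Related hardness results appear in [2, 3].

**Penalties on the entries of $Dx$.** Nikolova [15] showed that suitable nonsmooth concave potentials keep the nonzero differences of local minimizers away from zero. This mechanism gives exactness once the concavity is large enough. Other methods smooth the $\ell_0$-norm [6] or split the variables [14, 16], without providing an exact continuous penalty.

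**Analysis versus synthesis.** Elad, Milanfar and Rubinstein [9] observed that $\|Dx\|_1$ is a synthesis norm over a dictionary that can be exponentially large. Its atoms are the vectors of minimal support in the range of $D$, or *circuits* [17]. The corresponding identity fails for $\ell_0$, because the supports of circuits overlap.

**Contributions and outline.** Our main result is a tractable Lipschitz penalty for every pair $(A,D)$ (Theorems 4.1–4.3). It is exact at every $d$ when its parameter $\eta$ is positive. For $\eta=0$, provided that $A$ annihilates no atom, it is value-exact, and it is exact outside finitely many hyperplanes of data. It then gives the convex envelope on the line spanned by each atom, and it equals CEL0 for $D=I$.

In §2 we read CEL0 as the cost of an unbiased random rounding. In §3 we write $Dx$ as a short sum of circuits whose coefficients depend continuously on $x$. In §4 we round these coefficients. The tools are classical: pulling triangulations [7], unbiased sparsification [22] and the multilinear extension of a coverage function [1]. Their use for exact relaxation appears to be new.

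Our penalty is in general neither separable nor weakly convex, and the next two sections show what these properties would cost. For injective $A$, §5 gives the sharp threshold for the separable extension of (1.2). In §6 we prove, assuming P ≠ NP, lower bounds on the weak convexity modulus of every tractable value-exact family.

## 2 The penalty in one dimension as a random rounding

For integers $m\ge0$ and real $t\ge0$, set

$$b_m=\sqrt{2\lambda m},\qquad p_m(t)=\min(1,t/b_m),\qquad q_m(t)=\tfrac12\,t\,(b_m-t)_+ ,$$

with the convention $p_0\equiv1$. If $t<b_m$, the random variable equal to $b_m$ with probability $p_m(t)$, and to $0$ otherwise, has mean $t$ and variance $2q_m(t)$.

**Lemma 2.1.** *For integers $0\le w\le P$ and real $t\ge0$,*

$$\min_{0\le m\le P}\ \lambda w\,p_m(t)+q_m(t)=\phi(1,\lambda w;t),$$

*and the minimum is attained at $m=w$.*

*Proof.* The case $t=0$ is immediate. If $t\ge b_m$, the expression equals $\lambda w\ge\phi(1,\lambda w;t)$. If $0<t<b_m$, it equals $t(\lambda w/b+b/2)-t^2/2$ at $b=b_m$. Over $b\ge t$, this function is smallest at $b=\max(t,b_w)$, where its value is $\phi(1,\lambda w;t)$. For $m=w$ there is equality in both cases. □

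## 3 A continuous decomposition of $Dx$

We use the following notation.

- $W\subset\mathbb R^P$ is the range of $D$.
- $z$ *conforms to* $y$ if $z_jy_j>0$ whenever $z_j\ne0$.
- A *circuit* is a vector $u\in W$ with $\|u\|_1=1$ whose support is minimal among the nonzero vectors of $W$.
- A *flat* is a subspace $\{x:(Dx)_j=0\ \forall j\in Z\}$, and $E(x)$ is the smallest flat containing $x$.

A local minimizer $x$ of $G_{\ell_0}$ satisfies $A^T(Ax-d)\perp E(x)$, because $\|D\cdot\|_0\le\|Dx\|_0$ on $E(x)$.

**Definition 3.1. Conformal decomposition:** This is a finite set $\mathcal U\subset W$ of *atoms*, with $\|u\|_1=1$, together with a map $c:W\to\mathbb R_+^{\mathcal U}$. Writing $\sigma(y)=\{u:c_u(y)>0\}$, we require for all $y\in W$:

- **D1.** $y=\sum_uc_u(y)u$, and every $u\in\sigma(y)$ conforms to $y$;
- **D2.** if $c'\ge0$ vanishes outside $\sigma(y)$, then $c(\sum_uc'_uu)=c'$.

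The sets $\sigma(y)$ are called *cells*. Atoms that belong to no cell are discarded.

By D1 there is no cancellation, so the support of $y$ is the union of the supports of its atoms. By D2, subsets of cells are cells, each cell is linearly independent, and $c$ is linear on the closed cone spanned by a cell. These finitely many cones cover $W$. Hence $c$ is continuous, piecewise linear and Lipschitz.

**Proposition 3.2. Decomposition into circuits:** *Every $D$ has a conformal decomposition whose atoms are its circuits. For rational $D$ and $y$, the atoms of $\sigma(y)$ and their coefficients are computable in polynomial time.*

*Proof.* See Appendix A. □

**Example 3.3. Level sets.** Let $D$ be the gradient of a connected graph, and let $\partial C$ be the set of edges leaving a vertex set $C$. If $x$ takes the values $\xi_1<\dots<\xi_k$, then

$$Dx=\sum_{i<k}(\xi_{i+1}-\xi_i)\,D\mathbf 1_{\{x>\xi_i\}} .$$

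This is another conformal decomposition, computed by sorting. Its atoms are $D\mathbf 1_C/|\partial C|$ for the nonempty proper subsets $C$, and its cells are the chains of such subsets.

## 4 The penalty

Fix a conformal decomposition and $\eta\ge0$. For each atom $u$, let $v_u$ minimize $\|Av\|$ subject to $Dv=u$, taking the solution of least norm. Set

$$\alpha_u=\big(\|Av_u\|^2+\eta\big)^{1/2},\qquad t_u(x)=\alpha_u\,c_u(Dx).$$

*When $\eta=0$, we assume that $Av_u\neq0$ for every atom.* For $D=I$ this says that $A$ has no zero column, as in [19]. For $m\in\{0,\dots,P\}^{\mathcal U}$ define

$$\Phi_m(x)=\lambda\sum_{j=1}^P\Big(1-\prod_{u:\,u_j\ne0}\big(1-p_{m_u}(t_u(x))\big)\Big)+\sum_uq_{m_u}(t_u(x)). \tag{4.1}$$

Our penalty is

$$\Phi(x)=\min_m\Phi_m(x). \tag{4.2}$$

At a given $x$, two changes of $m$ do not increase (4.1). We may put $m_u=1$ when $t_u=0$, after which $u$ contributes nothing. We may put $m_u=0$ when $t_u>0$ and $t_u\ge b_{m_u}$. We always choose a minimizing $m$ of this form, and define

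$$I=\{u:0<t_u(x)<b_{m_u}\},\qquad x^0=x-\sum_{u\in I}c_u(Dx)\,v_u. \tag{4.3}$$

The point $x^0$ plays the role of the thresholded point of [19]. If $I=\emptyset$, then $\Phi(x)=\lambda\|Dx\|_0$.

**Theorem 4.1. Properties of $\Phi$:**

*(i) $\Phi$ is Lipschitz and $0\le\Phi\le\lambda\|D\cdot\|_0$.*

*(ii) $\Phi(sv_u)=\phi(\alpha_u,\lambda\|u\|_0;s)$ for every atom $u$ and every $s\ge0$. If $D=I$, $\eta=0$ and the atoms are the circuits, then $\Phi=\Phi_{\rm CEL0}$.*

*(iii) With the decomposition of Proposition 3.2 or Example 3.3, $\Phi$ is tractable.*

*Proof.* (i) There are finitely many $\Phi_m$, each Lipschitz and nonnegative. Taking $m_u=0$ on $\sigma(Dx)$ and $m_u=1$ elsewhere gives $\Phi_m(x)=\lambda\|Dx\|_0$.

(ii) Both claims follow from Lemma 2.1. For $D=I$ the circuits are the vectors $\pm e_i$, so the minimization separates over the coordinates.

(iii) Only the atoms of $\sigma(Dx)$ matter, and there are at most $P$ of them. Each factor $1-p_{m_u}(t_u)$ is nonnegative and nondecreasing in $m_u$. A product of such functions of distinct variables is supermodular. Hence $m\mapsto\Phi_m(x)$ is submodular on $\{0,\dots,P\}^{\sigma(Dx)}$.

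This remains true when the factors and the numbers $q_{m_u}(t_u)$ are replaced by rational approximations, keeping the factors nonnegative and nondecreasing. The lattice is a ring family on at most $P^2$ elements, and a submodular function on a ring family can be minimized in polynomial time [12, 18]. □

In both of our decompositions $-u$ is an atom whenever $u$ is. By (ii) and [19, §2], for $\eta=0$ the restriction of $G_\Phi$ to the line $\mathbb Rv_u$ is therefore the convex envelope of the restriction of $G_{\ell_0}$.

### 4.1 On the minimizers of $G_\Phi$

**Theorem 4.2. Global minimizers:** *The penalty $\Phi$ is value-exact. For every $d$, each global minimizer of $G_{\ell_0}$ is a global minimizer of $G_\Phi$. Conversely, if $\hat x$ is a global minimizer of $G_\Phi$, then $\hat x^0$ is a global minimizer of $G_{\ell_0}$.*

*Proof.* Take any $x$, with $m$ and $I$ as in (4.3), and write $c_u=c_u(Dx)$. Independently for each $u\in I$, let $C_u=b_{m_u}/\alpha_u$ with probability $p_{m_u}(t_u)$, and $C_u=0$ otherwise. Set

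$$X=x+\sum_{u\in I}(C_u-c_u)v_u .$$

The variable $C_u$ has mean $c_u$ and variance $2q_{m_u}(t_u)/\alpha_u^2$. By independence,

$$\mathbb E\,\tfrac12\|AX-d\|^2=\tfrac12\|Ax-d\|^2+\sum_{u\in I}\frac{\|Av_u\|^2}{\alpha_u^2}\,q_{m_u}(t_u).$$

By D1, $(DX)_j$ vanishes exactly when every atom of $\sigma(Dx)$ with $u_j\neq0$ has been rounded to zero. Thus $\lambda\,\mathbb E\|DX\|_0$ is the first term of (4.1). Since $\alpha_u\ge\|Av_u\|$,

$$\min G_{\ell_0}\le\mathbb E\,G_{\ell_0}(X)\le G_\Phi(x)\le G_{\ell_0}(x). \tag{4.4}$$

This proves the first two claims. If $x$ minimizes $G_\Phi$, then (4.4) forces every outcome of $X$ to minimize $G_{\ell_0}$. The outcome $x^0$ has positive probability. □

Inequality (4.4) holds at every point. An approximate minimizer of $G_\Phi$ can therefore be rounded with no loss in expected value.

**Theorem 4.3. Local minimizers:** *If $\eta>0$, then $\Phi$ is exact at every $d$. If $\eta=0$, it is exact at every $d$ outside a finite union of affine hyperplanes.*

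*Proof.* Let $\hat x$ be a local minimizer of $G_\Phi$, with $m$ and $I$ as in (4.3). It suffices to show that $I=\emptyset$. Indeed, in that case

$$G_{\ell_0}(x)\ge G_\Phi(x)\ge G_\Phi(\hat x)=G_{\ell_0}(\hat x)$$

near $\hat x$, and everywhere if $\hat x$ is global. Theorem 4.2 gives the other inclusion between global minimizers.

Suppose that $I\neq\emptyset$. The point $\hat x^0$ belongs to

$$V=\ker D+\operatorname{span}\{v_u:u\in\sigma(D\hat x)\setminus I\}.$$

Let $z\in V$ be close to $\hat x^0$, and let $s\in\mathbb R^I$ be close to $\hat s=(c_u(D\hat x))_{u\in I}$. By D2, the value of $G_{\Phi_m}$ at $z+\sum_{u\in I}s_uv_u$ is the polynomial

$$g(z,s)=\tfrac12\Big\|Az+\sum_{u\in I}s_uAv_u-d\Big\|^2-\tfrac12\sum_{u\in I}\alpha_u^2s_u^2+\psi(s),$$

where $\psi$ is affine in each variable separately. Since $\Phi_m\ge\Phi$ with equality at $\hat x$, the polynomial $g$ has a local minimum at $(\hat x^0,\hat s)$. But $\partial^2g/\partial s_u^2=-\eta$, which is impossible for $\eta>0$.

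Now let $\eta=0$ and $u\in I$. The Hessian of $g$ at this point is positive semidefinite and has a zero diagonal entry at $s_u$. The whole row therefore vanishes, so $Av_u\perp AV$. Moreover, $g(\hat x^0,\cdot)$ is a harmonic polynomial with a local minimum, hence constant. Its derivative with respect to $s_u$ at $s=0$ gives

$$\langle d,Av_u\rangle=\partial_u\psi(0)=\alpha_u\Big(\frac{\lambda w}{b_{m_u}}+\frac{b_{m_u}}2\Big)$$

for some integer $0\le w\le P$. There are finitely many triples $(u,m_u,w)$, and $Av_u\ne0$. □

### 4.2 The local minimizers that are removed

For a point $\hat x$ and an atom $u$, let $w_u$ be the number of indices in the support of $u$ that lie in the support of no atom of $\sigma(D\hat x)\setminus\{u\}$.

**Proposition 4.4. Necessary conditions:** *Let $\hat x$ be a local minimizer of $G_\Phi$ with $\Phi(\hat x)=\lambda\|D\hat x\|_0$, and let $r=d-A\hat x$.*

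*(i) If $u\in\sigma(D\hat x)$, then $c_u(D\hat x)\ge\sqrt{2\lambda w_u}/\alpha_u$.*

*(ii) If $u\notin\sigma(D\hat x)$ and $\sigma(D\hat x)\cup\{u\}$ is a cell, then $\langle Av_u,r\rangle\le\sqrt{2\lambda w_u}\,\alpha_u$.*

*(iii) Let $E\supset E(\hat x)$ be a flat with one more dimension, and let $h\in E\setminus E(\hat x)$. Then (ii) applies to an atom with $v_u\in\beta h+E(\hat x)$ for some $\beta>0$.*

*Proof.* Choose $m_u=w_u$, put $m_{u'}=0$ on the other atoms of $\sigma(D\hat x)$, and put $m_{u'}=1$ elsewhere. With $c_u=c_u(D\hat x)$, property D2 and Lemma 2.1 give, for $s\ge0$,

$$\Phi(\hat x+sv_u)\le\lambda\|D\hat x-c_uu\|_0+\phi(\alpha_u,\lambda w_u;c_u+s).$$

Taking $s=0$ proves (i). In case (ii) we obtain

$$0\le G_\Phi(\hat x+sv_u)-G_\Phi(\hat x)\le s\big(\sqrt{2\lambda w_u}\,\alpha_u-\langle Av_u,r\rangle\big)+O(s^2).$$

For (iii), continuity gives $\sigma(D\hat x)\subset\sigma(D\hat x+sDh)$ for small $s>0$. Choose $j$ with $(D\hat x)_j=0\ne(Dh)_j$, and an atom $u$ of the larger cell with $u_j\ne0$. By D1, $v_u\in E$ and $u_j$ has the sign of $(Dh)_j$. □

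For $D=I$ and $\eta=0$, these are the threshold conditions of CEL0. Statement (iii) says that every way of enlarging the model by one dimension is tested, although there may be exponentially many.

### 4.3 The case of the Potts model

**Corollary 4.5.** *Let $D$ be the gradient of a connected graph, let $A=I$ and $\eta=0$, and use Example 3.3.*

*(i) Let $\hat x$ be as in Proposition 4.4. If $B$ is a subset of a level $\{\hat x=\xi\}$, joined to the rest of that level by $w$ edges, then $|\sum_{i\in B}r_i|\le\sqrt{\lambda Nw/2}$.*

*(ii) If a constant image is a local minimizer of $G_\Phi$, then it is a global minimizer of (1.1) with $2\lambda$ in place of $\lambda$.*

*Proof.* The atom of a set $C$ has $v_u=(\mathbf 1_C-|C|/N)/|\partial C|$. The numerator has norm at most $\min(\sqrt N/2,\sqrt{|C|})$.

(i) The residual sums to zero on each level, so we may assume that $B$ is a nonempty proper subset. Apply Proposition 4.4(ii) to $C=B\cup\{\hat x>\xi\}$. Replacing $B$ by its complement in the level gives the other sign.

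(ii) Here $r$ has mean zero, and Proposition 4.4(ii) gives $\langle r,\mathbf 1_C\rangle^2\le2\lambda|\partial C||C|$ for all $C$. Summing over the levels $C$ of any image $z$,

$$\tfrac12\|r\|^2-\tfrac12\|z-d\|^2\le\sum_C\frac{\langle r,\mathbf 1_C\rangle^2}{2|C|}\le\lambda\sum_C|\partial C|=2\lambda\|Dz\|_0 .\qquad\square$$

No value-exact penalty can remove a global minimizer, so (ii) is optimal up to the factor 2.

## 5 Separable penalties

The direct extension of (1.2) is the functional

$$G_\alpha(x)=\tfrac12\|Ax-d\|^2+\sum_j\phi(\alpha,\lambda;(Dx)_j),\qquad\alpha>0 .$$

Weights depending on $j$ can be absorbed by rescaling the rows of $D$.

Consider flats $E'\subset E$ with $\dim E=\dim E'+1$. Let $J$ be the set of rows that vanish on $E'$ but not on $E$. These rows are proportional to one another on $E$. For $h\in E\setminus E'$, put $\mu(h)=\min_{j\in J}|(Dh)_j|$. The set $J_0$ of rows attaining this minimum does not depend on $h$. Define

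$$\alpha_*^2=\max_{(E',E)}\ \min_{h\in E\setminus E'}\ \frac{\|Ah\|^2}{|J_0|\,\mu(h)^2}. \tag{5.1}$$

This quantity is related to the circuit imbalance measures of linear programming [8]. For $D=I$ it gives $\alpha_*=\max_i\|a_i\|$.

**Theorem 5.1. Sharp threshold:** *If $\alpha>\alpha_*$, the penalty in $G_\alpha$ is exact at every $d$. If $A$ is injective and $0<\alpha<\alpha_*$, then for some $d$ the functional $G_\alpha$ has a strict local minimizer that is not a local minimizer of $G_{\ell_0}$.*

*Proof.* See Appendix B. □

The threshold can be very large even for $A=I$. Let $D$ consist of the identity and the rows $x_{i+1}-2x_i$. Its singular values lie in $[1,\sqrt{10}]$. Yet the flats $E'=\{0\}$ and $E=\mathbb R(1,2,\dots,2^{N-1})$ give $\alpha_*\ge2^{N-1}$.

For the gradient of a graph and $A=I$, formula (5.1) reads

$$\alpha_*^2=\max\frac{|C_1||C_2|}{(|C_1|+|C_2|)\,e(C_1,C_2)}\le\frac N4 . \tag{5.2}$$

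The maximum runs over disjoint connected sets joined by $e(C_1,C_2)\ge1$ edges. On a square or cubic grid, take the two halves separated by a middle layer, and add one pixel of this layer to $C_1$. Then $e(C_1,C_2)=1$, so $\alpha_*^2=(\frac14-o(1))N$. Changing the shape of the potential does not help.

**Proposition 5.2. Separable penalties keep the constant image:** *Consider the $S\times S$ grid with $S\ge4$, $A=I$ and $\lambda\ge1$. Let $\sum_j\varphi((Dx)_j)$ be value-exact, with $\varphi(0)=0$ and $\varphi\le\lambda$. For every $d\in[0,1]^N$, the constant image equal to the mean of $d$ is a strict local minimizer of the relaxed functional.*

*Proof.* See Appendix B. □

For an image whose left half is $0$ and whose right half is $1$, the constant image has value $N/8$, while the optimum is at most $\lambda\sqrt N$. The separable penalties above keep this local minimizer at every resolution. By Corollary 4.5(ii), $\Phi$ removes it as soon as $\sqrt N>16\lambda$.

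## 6 Weakly convex penalties

A function $\Psi$ is *$\gamma$-weakly convex* if $\Psi+\frac\gamma2\|\cdot\|^2$ is convex. This property makes the proximal step of a forward-backward scheme a convex problem for step sizes up to $1/\gamma$. CEL0 has it with $\gamma=\max_i\|a_i\|^2$, in any dimension.

**Theorem 6.1. Lower bounds on the modulus:** *Assume P ≠ NP. Let $A=I$, $\lambda=1$ and $0<\varepsilon<1/2$. In each of the following cases, there is no tractable family of value-exact, $\gamma$-weakly convex penalties for all the operators $D$ considered:*

*(i) gradients of square grids, with $\gamma=N^{1/2-\varepsilon}$;*

*(ii) gradients of cubic grids, with $\gamma=N^{1-\varepsilon}$;*

*(iii) injective matrices with entries in $\{0,\pm1,\pm2\}$ and singular values in $[1,6]$, with $\gamma=2^{N^{1-\varepsilon}}$.*

*Proof.* See Appendix C. □

The theorem assumes neither separability nor anything about local minimizers. The exponent in (ii) is optimal. Indeed, by (5.2) the separable penalty with $\alpha^2=N$ is exact, and it is $12N$-weakly convex because $\|D\|^2\le12$.

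## 7 Conclusions and perspectives

The question of [19] has a positive answer for continuity, tractability and exactness, whatever $A$ and $D$. At $\eta=0$ the construction also gives the convex envelope along each atom and contains CEL0. Separability and weak convexity can be kept only with constants that, in the worst case, grow with the dimension.

Some questions remain open.

- On square grids we have not determined the best modulus. Assuming P ≠ NP, its exponent lies between $1/2$ and $1$.
- The minimizers removed by $\Phi$ depend on the decomposition. Which decomposition suits a given $A$?
- We have not tested algorithms on $G_\Phi$. Its global minimization is as hard as that of (1.1), but Proposition 4.4 suggests descent along one atom at a time.

## A Proof of Proposition 3.2

Order the circuits by decreasing lexicographic order, as $u^1,u^2,\dots$ For $y\in W\setminus\{0\}$, the set

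$$\Delta(y)=\{z\in W:\ z\text{ conforms to }y,\ \|z\|_1=1\}$$

is a nonempty polytope. Its vertices are circuits. Indeed, suppose that $z\in\Delta(y)$ and that a nonzero $z'\in W$ has strictly smaller support. For small $s>0$, normalizing $z\pm sz'$ gives two distinct points of $\Delta(y)$ with $z$ strictly between them.

The lexicographically largest point $u$ of $\Delta(y)$ is a vertex, so it is the first circuit conforming to $y$. It is found by solving $P$ linear programs. Set

$$c_u(y)=\min_{j:\,u_j\ne0}y_j/u_j ,$$

and repeat with $y-c_u(y)u$. This vector conforms to $y$ and has smaller support, and $u$ no longer conforms to it. After at most $P$ steps we obtain D1. Each step applies a linear map whose bit size is polynomial in that of $D$, so the procedure runs in polynomial time.

To prove D2, compare vectors $c\in\mathbb R^{\mathcal U}$ by the lexicographic order of

$$\Big(-\sum_uc_u,\ c_{u^1},\ c_{u^2},\dots\Big).$$

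We claim that $c(y)$ is the largest element of $\{c\ge0:\sum_uc_uu=y\}$. Any such $c$ has $\sum_uc_u\ge\|y\|_1$, with equality exactly when all the circuits used conform to $y$. In the case of equality, no circuit preceding the first chosen circuit $u$ is used, and $c_u\le c_u(y)$. If $c_u=c_u(y)$, the claim follows by induction on the support, applied to $y-c_uu$.

Now let $c'\ge0$ vanish outside $\sigma(y)$, and put $c''=c(\sum_uc'_uu)$. If $c''\ne c'$, then $c''$ is larger than $c'$. For small $s>0$, the vector $c(y)+s(c''-c')$ is then nonnegative, represents $y$, and is larger than $c(y)$. This contradicts the claim. □

## B Proofs of Theorem 5.1 and Proposition 5.2

**Theorem 5.1, sufficiency.** Put $\theta=\sqrt{2\lambda}/\alpha$. Suppose that a local minimizer $x$ of $G_\alpha$ has $0<|(Dx)_j|<\theta$ for some $j$. Take $E=E(x)$ and $E'=\{z\in E:(Dz)_j=0\}$. Then $j\in J$, so $0<|(Dx)_i|<\theta$ for all $i\in J_0$.

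Choose $h\in E\setminus E'$ with $\|Ah\|^2<\alpha^2|J_0|\mu(h)^2$. Along $x+sh$ for small $|s|$, the zero entries of $Dx$ stay zero and the others keep their sign. All the terms of the penalty are therefore concave in $s$, and

$$G_\alpha(x+sh)+G_\alpha(x-sh)-2G_\alpha(x)\le s^2\big(\|Ah\|^2-\alpha^2|J_0|\mu(h)^2\big)<0$$

for small $s\neq0$. This is a contradiction. Hence $G_\alpha=G_{\ell_0}$ at every local minimizer of $G_\alpha$.

The functional $G_\alpha$ is nonnegative, and quadratic on each of finitely many polyhedra. A quadratic function bounded below on a polyhedron attains its minimum [11], so $G_\alpha$ has a global minimizer. Exactness now follows from $G_\alpha\le G_{\ell_0}$.

**Theorem 5.1, necessity.** Take a pair attaining (5.1). Scale $h\in E\setminus E'$ so that $\mu(h)<\theta$, while $|(Dh)_j|>\theta$ on $J\setminus J_0$. Add to $h$ a large multiple of a generic vector of $E'$. We obtain $x$ with $E(x)=E$ such that the nonzero entries of $Dx$ outside $J_0$ exceed $\theta$ in modulus.

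Let $Z$ be the set of rows vanishing on $E$. Near $x$, the functional $G_\alpha$ is the sum of the terms indexed by $Z$ and a quadratic function $g$ with Hessian form

$$k\mapsto\|Ak\|^2-\alpha^2\sum_{j\in J_0}(Dk)_j^2 .$$

This form is positive on $E'\setminus\{0\}$ by injectivity, and on $E\setminus E'$ because $\alpha<\alpha_*$. Since $A^T$ is onto, we can choose $d$ so that $\nabla g(x)=0$. Split $k=k_E+k_\perp$ along $E$ and $E^\perp$. There are constants $c,C>0$ such that, for small $k\neq0$,

$$G_\alpha(x+k)-G_\alpha(x)\ge c\|k_E\|^2+c\|k_\perp\|-C\|k\|\|k_\perp\|>0 .$$

So $x$ is a strict local minimizer. The penalty has a positive derivative at $x$ along $h$, hence the data term has a negative one. As $h\in E(x)$, the point $x$ is not a local minimizer of $G_{\ell_0}$. □

**Proposition 5.2.** Take $C_1,C_2$ as described after (5.2). Each has at least $S(S-2)/2$ pixels. Let $h$ be constant on each of them and zero elsewhere, with mean zero and difference $1$ on the joining edge. Then

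$$\beta^2:=\|h\|^2=\frac{|C_1||C_2|}{|C_1|+|C_2|}\ge\frac{S^2}8 .$$

Let $f$ vanish on $C_1\cup C_2$ and take very large, widely separated values elsewhere. Let $k_0$ be the number of edges with an end outside $C_1\cup C_2$.

For the data $f\pm(\sqrt{2\lambda}/\beta)h$, a global minimizer of $G_{\ell_0}$ jumps on these $k_0$ edges. On $C_1\cup C_2$ it either jumps or has data term at least $\lambda$. Hence $\min G_{\ell_0}=\lambda(k_0+1)$. Evaluating the relaxed functional at $f+th$ gives

$$\varphi(t)\ge\sqrt{2\lambda}\,\beta|t|-\tfrac12\beta^2t^2\qquad\text{for }|t|\le\sqrt{2\lambda}/\beta .$$

The slope $\sqrt{2\lambda}\,\beta$ is at least $S/2$.

Now let $d\in[0,1]^N$, and let $\bar d$ be its mean image. The partial sums of a sequence in $[0,1]^S$, after centering, are at most $S/4$ in modulus. Apply this first along the rows of the grid, and then to the row means along the columns. We obtain $d-\bar d=D^Ty$ with $\|y\|_\infty\le S/4$. Moving from $\bar d$ to $\bar d+k$ changes the relaxed functional by

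$$\tfrac12\|k\|^2+\sum_j\big(\varphi((Dk)_j)-y_j(Dk)_j\big),$$

which is positive for small $k\ne0$. □

## C Proof of Theorem 6.1

### C.1 A gap problem

Let $\Psi$ belong to such a family. We may increase $\gamma$ by a bounded factor to make it a known integer. Value-exactness, applied with $d=x$, gives $0\le\Psi(x)\le P$. Define

$$e(d)=\min_z\Psi(z)+\tfrac\gamma2\|z-d\|^2 .$$

This is a convex problem whose minimizers lie within $\sqrt{2P}$ of $d$. A convex function given by an evaluation oracle can be minimized over a ball, to prescribed accuracy, in polynomial time [12, Theorem 4.3.13]. Furthermore,

$$\min G_{\ell_0}\le e(d)\le\min_z\|Dz\|_0+\tfrac\gamma2\|z-d\|^2 .$$

For any integer $k'$, we can therefore distinguish in polynomial time between the following cases.

- **(Y)** Some $z$ has $\|Dz\|_0\le k'$ and $\gamma\|z-d\|^2\le1$.
- **(N)** $\min G_{\ell_0}\ge k'+1$.

We reduce from *multiway cut*: given a graph $H$ on $n$ vertices, a set of terminals and an integer $k$, can the terminals be pairwise separated by deleting at most $k$ edges? This problem is NP-complete on planar graphs of maximum degree three [13]. Its link with the Potts model is classical [3].

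We may assume that $H$ has no isolated vertex, that $n$ is large and that $k+1\le n^2$. Give the terminals distinct labels $\ell_i\in\{1,\dots,n\}$, and put $\ell_i=0$ on the other vertices. If a cut exists, let $\ell'_i$ be the label of the terminal in the component of $i$, or $0$ if there is none. Then $\ell'$ agrees with $\ell$ on the terminals and jumps on at most $k$ edges.

### C.2 Grids

Let $\rho\in\{2,3\}$ be the dimension, and set $K=n^{2\lceil3/\varepsilon\rceil}$. In a grid of side $O(nK)$ we place a *block* for each vertex of $H$ and a *bridge* for each edge. Terminal blocks are squares or cubes of side $2K+1$.

For $\rho=2$, take a planar orthogonal drawing of $H$ in an $O(n)\times O(n)$ grid [21] and dilate it by $4K$. Center the terminal blocks at their vertices. The other blocks are single pixels. A bridge is the part of a drawn edge outside the blocks.

For $\rho=3$, number the vertices and the edges from $1$. Put $X_i=4K\ell_i$ for terminals and $X_i=-2i$ otherwise. A terminal block is

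$$[X_i-K,X_i+K]\times[0,2K]\times[-2K,0].$$

The bridge of the edge $e=ij$ consists of $(X_i,2e,1)$, $(X_j,2e,1)$ and the segment from $(X_i,2e,2)$ to $(X_j,2e,2)$. Its feet are $(X_i,2e,0)$ and $(X_j,2e,0)$. A nonterminal block is the shortest segment containing the at most three feet at its vertex.

Both layouts have three properties.

1. The pieces are disjoint. The only grid edges between different pieces join a bridge to its two blocks, with one edge for each.
2. The bridges extend inside their blocks to edge-disjoint paths. In a terminal block, each path contains a straight run of $K+1$ pixels. In another block, all the paths reach one designated pixel. For $\rho=3$, extend downwards in the cubes and towards a median foot in the segments.
3. The nonterminal blocks and the bridges between them contain $O(n^2K^{3-\rho})$ pixels in total.

Assign each bridge to one of its ends, choosing a terminal when possible. Let $\Omega_i$ be the block of $i$ together with its assigned bridges. Set $d=\delta\ell_i$ on $\Omega_i$, where $\delta=2nK^{-\rho/2}$. These values lie in $[0,1]$. Give the remaining pixels the distinct values $2R,3R,\dots$, where $R$ is an integer with $R^2\ge4(P+n^2)$. Let $k_0$ be the number of grid edges that touch a remaining pixel, and let $k'=k_0+k$.

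*Suppose that a cut exists.* Let $z=\delta\ell'_i$ on $\Omega_i$, and $z=d$ elsewhere. Properties 1 and 3 give

$$\|Dz\|_0\le k',\qquad\|z-d\|^2=O(n^6K^{3-2\rho}).$$

Since $N=O((nK)^\rho)$, we have $\gamma\|z-d\|^2=O(n^9K^{-2\varepsilon})$ in both dimensions. This tends to zero, so (Y) holds.

*Suppose that no cut exists,* and assume that $G_{\ell_0}(z)<k'+1$. By the choice of $R$, the image $z$ jumps on all the $k_0$ edges above. It therefore has at most $k$ other jumps.

Slice a terminal block into layers perpendicular to a coordinate axis. For each axis, at most $k$ layers contain a jump. Layers perpendicular to different axes intersect, so all the layers without jumps carry one value $\zeta_i$. This value is taken on at least $K^\rho$ pixels. It is also taken somewhere on each straight run of $K+1>k$ pixels. For a nonterminal $i$, let $\zeta_i$ be the value of $z$ at the designated pixel.

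By property 2, $\zeta$ jumps on at most $k$ edges of $H$. As there is no cut, two terminals have the same value of $\zeta$. Their data differ by at least $\delta$, so

$$\tfrac12\|z-d\|^2\ge K^\rho\delta^2/4=n^2\ge k+1 .$$

Thus $G_{\ell_0}(z)\ge k'+1$, a contradiction. Hence (N) holds, which proves (i) and (ii).

### C.3 Well-conditioned operators

Let $L=n^{\lceil2/\varepsilon\rceil}$. Take a variable $z_i$ for each vertex. For each terminal add variables $z_{i,1},\dots,z_{i,L}$, and write $z_{i,0}=z_i$. Then $N\le n(L+1)$, so $N^{1-\varepsilon}\le L$.

The rows of $D$ are the identity, the differences along the edges of $H$, and three copies of each $z_{i,l}-2z_{i,l-1}$. The spectrum of $D^TD$ lies in $[1,\,1+6+27]$, so $D$ belongs to the class (iii). Set

$$\delta=2n\,2^{-L},\qquad d_i=R+\delta\ell_i,\qquad d_{i,l}=2^ld_i,\qquad k'=N+k,$$

where $R$ is a positive integer with $R^2\ge2(N+n^2)$.

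If a cut exists, obtain $z$ from $d$ by replacing $\ell$ with $\ell'$. Then $\|Dz\|_0\le k'$ and $\gamma\|z-d\|^2=O(n^52^{-L})$, which gives (Y).

If no cut exists, assume that $G_{\ell_0}(z)<k'+1$. No coordinate of $z$ vanishes, by the choice of $R$. So at most $k$ of the other rows are nonzero. Delete from $H$ the edges on which $z$ jumps, and all the edges at each terminal whose chain has a nonzero row. Such a terminal has degree at most three and accounts for at least three rows. Hence at most $k$ edges are deleted.

Two terminals $i,j$ remain connected, and their chains are intact. Thus $z_{i,L}=z_{j,L}$, while $|d_{i,L}-d_{j,L}|\ge2n$. It follows that $G_{\ell_0}(z)\ge N+n^2\ge k'+1$, a contradiction. Hence (N) holds. □
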